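\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{{}_2F_1}

\title{\textbf{A Closed-Form Mat\'ern Family on Spheres and Exact Gneiting Classes for Multivariate Global Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Global space-time data call for covariance functions that are explicit, have adjustable smoothness, and come with a known set of admissible parameters. In the plane, Gneiting's theorem supplies such models with Mat\'ern margins. We show that it fails for these models on the two-dimensional sphere, with either the geodesic or the chordal distance. We then construct a spherical Mat\'ern correlation, in every dimension and of every smoothness, as a single Gauss hypergeometric function with complex conjugate parameters. Its spectrum is a ratio of Gamma functions, its exponential decay rate is the geodesic distance, and its precision is a differential operator for the same smoothness values as in Euclidean space. For this family Gneiting's theorem holds in an exact form: a model with any number of components, and with a conditionally negative definite squared range, is valid if and only if its spatial average is a valid temporal covariance. On planet Earth this gives Gneiting's formula with the planar exponent, which is optimal. A second exact criterion covers the modified Gneiting structure and allows a different smoothness for each component.
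\end{abstract}

\section{Introduction}

Climate models and satellites record several variables over the whole globe and over long periods. A Gaussian description of such data requires a matrix-valued covariance on $\Sp^d\times\R$, where $\Sp^d$ is the unit sphere of $\R^{d+1}$ and $d=2$ in most applications. The variables usually differ in spatial range and regularity, and their large-scale patterns often persist longer than their small-scale ones.

In Euclidean spaces, two tools account for these features. The first is the Mat\'ern correlation $M_\nu(a\|\bm h\|)$, where
\[
M_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu K_\nu(r),
\]
$\nu>0$ is the smoothness and $a>0$ is the inverse range. It is explicit in space and in frequency, and it is Markovian when $\nu+d/2$ is an integer. The second is the theorem of Gneiting (2002). In the form given by Zastavnyi and Porcu (2011), it states that
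\begin{equation}\label{euclid}
\frac{1}{\psi(u)^{d/2}}\;g\left(\frac{\|\bm h\|^2}{\psi(u)}\right),\qquad (\bm h,u)\in\R^d\times\R,
\end{equation}
is a covariance whenever $g$ is completely monotone and $\psi$ is a variogram plus a positive constant. Multivariate versions are due to Bourotte et al.\ (2016), Allard et al.\ (2022) and D\"orr and Schlather (2022).

The natural metric on the sphere is the geodesic distance $\theta=\arccos(\bm x^\top\bm y)$, and $M_\nu(a\theta)$ is valid only for $\nu\le1/2$ (Gneiting, 2013). Finding a spherical counterpart was posed as an open problem by Gneiting (2013) and Porcu et al.\ (2018). The partial answers are reviewed in Section~\ref{prelim}. As for (\ref{euclid}), Porcu et al.\ (2016) obtained two substitutes. One exchanges the roles of space and time. The other, the modified Gneiting class, has a spatial range that shrinks with the time lag. White and Porcu (2019) obtained a growing range for Stieltjes functions of $\theta/\psi(u)$. These classes describe fields that are not differentiable in space.

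Our starting point is the work of Alegr\'ia et al.\ (2017), who sought matrix-valued Gneiting models on spheres with a separate scale for each pair of variables, and asked which parameter restrictions make such adaptations valid. Their construction has the same limit on smoothness, and their restriction turns out not to be sufficient.

In this paper we build spherical versions of both tools. Theorem~\ref{family} gives a closed-form family with the main properties of the Mat\'ern class. Theorem~\ref{gneiting} is Gneiting's theorem for this family, with a necessary and sufficient condition for any number of variables. Theorem~\ref{modified} does the same for shrinking ranges and allows each variable its own smoothness. In both criteria, the infinitely many conditions of Schoenberg's theorem reduce to one.

Section~\ref{prelim} fixes the notation and explains why the available constructions fall short. Section~\ref{main} states the main results, Section~\ref{example} specializes them to planet Earth, and Section~\ref{discussion} discusses their limits. All proofs are in the Appendices.

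\section{Fundamentals and Available Constructions on Spheres Across Time}\label{prelim}

It is convenient to merge the component and the time instant into one label. Let $T$ be any set. A real symmetric kernel $W$ on $T$ is \emph{positive definite} if
\[
\sum_{p,q}w_pw_q\,W(s_p,s_q)\ge0
\]
for all finite collections $s_p\in T$ and $w_p\in\R$. It is \emph{conditionally negative definite} if this sum is at most zero whenever $\sum_pw_p=0$. No condition is placed on the diagonal. A mapping $C(\theta;s,t)$, symmetric in $(s,t)$, is a \emph{covariance on} $\Sp^d\times T$ if $C(\theta(\bm x,\bm y);s,t)$ is a positive definite kernel on that set.

An $m$-variate space-time field corresponds to $T=\{1,\dots,m\}\times\R$. Kernels that are stationary in time are then written $W_{ij}(u)$, with $W_{ij}(u)=W_{ji}(-u)$. Kernels of the form $f(s)+f(t)$ are conditionally negative definite. So are the pseudo cross-variograms $\gamma_{ij}(u)=\frac12\mathrm{var}\{Y_i(t+u)-Y_j(t)\}$.

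Let $\sigma$ be the uniform probability on $\Sp^d$. Let $G_n$ be the Gegenbauer polynomial of degree $n$ and index $(d-1)/2$, scaled so that $G_n(1)=1$ (the Chebyshev polynomial if $d=1$). The \emph{spectrum} of a function $f$ of $\theta$ is
\[
\widehat f(n)=\int_{\Sp^d}f(\theta(\bm x,\bm y))\,G_n(\bm x^\top\bm y)\,\sigma(\dd\bm y),\qquad n\ge0 .
\]
These are the eigenvalues of the integral operator with kernel $f$, and $\widehat f(0)$ is the spatial average of $f$.

The following strategies have been used to carry Euclidean models over to the sphere.

\begin{description}
\item[Spectral Constructions] The Whittle--Mat\'ern field of Lindgren et al.\ (2011) has spectrum proportional to $\{\kappa^2+n(n+d-1)\}^{-\nu-d/2}$. Gneiting's Fourier argument applies to this spectrum, but the covariance is in general available only as a series, which converges slowly for small $\nu$.

\item[Closed-Form Analogues] The circular Mat\'ern model of Guinness and Fuentes (2016) is explicit for half-integer $\nu$. The $\mathcal F$-family of Alegr\'ia et al.\ (2021) is the closest earlier work. It is a Gauss hypergeometric function of $\cos\theta$ with real parameters, and it covers every smoothness. Its spectrum is known as a series, and we know of no Markov property or version of (\ref{euclid}) for it.

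\item[Multivariate Parametric Adaptation] Each entry of the matrix receives its own parameters. Theorem 3.1 of Alegr\'ia et al.\ (2017) considers
\[
C_{ij}(\theta,u)=\sigma_{ii}\sigma_{jj}\rho_{ij}\,f(|u|)^{-n-2}\,g\{\theta f(|u|)/c_{ij}\}
\]
under the condition $\sum_{j\ne i}|\rho_{ij}|(c_{ii}/c_{ij})^{n+1}\le1$. As stated, this admits $m=2$, $\sigma_{11}=\sigma_{22}$, $\rho_{12}=1$ and $c_{11}=c_{22}<c_{12}$. The two components would then be almost surely equal at each point. This forces $C_{12}=C_{11}$, which is false for non-constant $g$.

\item[Substitution of a Distance] One may replace $\|\bm h\|$ in (\ref{euclid}) by $\theta$ or by the chordal distance $2\sin(\theta/2)$. The chordal model is valid with the exponent $(d+1)/2$ of the surrounding space, at the price of a faster temporal decay. With the exponent $d/2$, both substitutions fail on planet Earth, as the next result shows.
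\end{description}

\begin{prop}\label{nogo}
Let $g\not\equiv0$ be continuous on $[0,\infty)$ and completely monotone, with $g(t)=O(e^{-\varepsilon\sqrt t})$ for some $\varepsilon>0$. Let $\delta(\theta)$ be either $\theta$ or $2\sin(\theta/2)$. Then
\[
\frac1{1+u^2}\;g\left(\frac{\delta(\theta)^2}{1+u^2}\right)
\]
is not a covariance on $\Sp^2\times\R$.
\end{prop}

This applies to $g(t)=M_\nu(a\sqrt t)$ for every smoothness and every range, however short. The proof is in Appendix~\ref{proofnogo}.

\section{Matrix-valued Covariance Functions of Gneiting--Mat\'ern Type}\label{main}

\subsection{A Closed-Form Mat\'ern Family on Spheres}

Fix a positive integer $d$. For $\nu>0$ and $a>0$, put
\[
k=\nu+\frac d2,\qquad \alpha=\frac d4-\frac\nu2,\qquad A=\alpha+\ii a,
\]
where $\ii=\sqrt{-1}$. We define
\begin{equation}\label{def}
\M(\theta;\nu,a)=\frac{|\Gamma(A+\nu)|^2}{\Gamma(d/2)\,\Gamma(\nu)}\;\F\left(A,\bar A;\frac d2;\cos^2\frac\theta2\right),\qquad\theta\in[0,\pi],
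\end{equation}
where $\F$ is the Gauss hypergeometric function. We also need the constant
\[
h(\nu,a)=\frac1{\Gamma(\nu)}\left|\frac{\Gamma(A+\nu)}{\Gamma(A)}\right|^2,
\]
which is asymptotic to $a^{2\nu}/\Gamma(\nu)$ as $a\to\infty$.

\begin{thm}\label{family}
The mapping (\ref{def}) has the following properties.
\begin{itemize}
\item[(1)] It is positive and decreasing, equals $1$ at $\theta=0$, and is a covariance on spheres of every dimension.
\item[(2)] Its spectrum on $\Sp^d$ is
\begin{equation}\label{spectrum}
\lambda_n(\nu,a)=\frac{\Gamma(d)\Gamma(k)}{\Gamma(d/2)}\;h(\nu,a)\left|\frac{\Gamma(n+A)}{\Gamma(n+A+k)}\right|^2,\qquad n\ge0 .
\end{equation}
\item[(3)] As $a\to\infty$,
\[
\sup_{0\le\theta\le\pi}|\M(\theta;\nu,a)-M_\nu(a\theta)|\to0,\qquad -\frac1a\log\M(\theta;\nu,a)\to\theta\quad(0<\theta<\pi).
\]
\item[(4)] Let $\lambda^*_n$ be obtained from (\ref{spectrum}) by replacing the last factor with $\{(n+\frac{d-1}2)^2+a^2\}^{-k}$. This is a Whittle--Mat\'ern spectrum. There is a constant $L=L(d,\nu)$ such that
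\[
\left|\frac{\lambda_n}{\lambda_n^*}-1\right|\le\frac{L}{n^2+a^2},\qquad n\ge0,\quad a\ge1 .
\]
\item[(5)] The inverse of the covariance operator on $\Sp^d$ is a polynomial in the Laplace--Beltrami operator $\Delta$ if and only if $k$ is an integer. It is then a positive multiple of
\[
\prod_{\ell=0}^{k-1}\left\{-\Delta+\frac{(d-1)^2}4-\Big(\ell-\frac{k-1}2+\ii a\Big)^2\right\}.
\]
\item[(6)] On $\Sp^d$, the kernel $\M(\theta(\bm x,\bm y);\nu,a)$ is a positive multiple of
\[
\int_{\Sp^d}\|\bm x-\bm z\|^{-2A}\,\|\bm y-\bm z\|^{-2\bar A}\,\sigma(\dd\bm z).
\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{prooffamily}. The Euclidean Mat\'ern spectral density is proportional to $a^{2\nu}|\omega+\ii a|^{-2k}$, and (\ref{spectrum}) is the same expression with Gamma ratios in place of powers. Since $\lambda_n\asymp(1+n)^{-2\nu-d}$, the reproducing kernel Hilbert space is the Sobolev space of order $\nu+d/2$, so $\nu$ has its usual meaning. The second limit in (3) shows that the decay follows the geodesic distance. For the chordal Mat\'ern model the corresponding limit is $2\sin(\theta/2)$.

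By (4), the covariance matrix at any set of sites lies between $1-La^{-2}$ and $1+La^{-2}$ times the Whittle--Mat\'ern one, in the positive semidefinite order. Part (5) gives the local precision operator that underlies the Markov property (Rozanov, 1982; Lindgren et al., 2011). Part (6) represents the field as the real part of a moving average of complex white noise. The kernel is a complex power of the distance, and the imaginary part of the exponent sets the range.

The special-function ingredients are classical. The Taylor coefficients of (\ref{def}) in $\cos^2(\theta/2)$ form a distribution of the type studied by Rodr\'iguez-Avi et al.\ (2004), and the spectrum of a power of the chordal distance is well known (e.g., Beckner, 1993). For $d=1$ and $\nu=1/2$ we recover the circular Mat\'ern model $\cosh\{a(\pi-\theta)\}/\cosh(a\pi)$. To our knowledge, the family (\ref{def}) has not been proposed as a covariance model.

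\subsection{The Multivariate Gneiting Class on Spheres Across Time}

We now let the squared range be a kernel $\psi$ on $T$. Operations on kernels are pointwise.

\begin{thm}\label{gneiting}
Let $\nu>0$, and let $\psi$ be a symmetric kernel on $T$ with positive values.
\begin{itemize}
\item[(1)] Suppose that $\psi$ is conditionally negative definite, and let $W$ be any real symmetric kernel. Then
\begin{equation}\label{model}
C(\theta;s,t)=W(s,t)\,\M\big(\theta;\nu,\psi(s,t)^{-1/2}\big)
\end{equation}
is a covariance on $\Sp^d\times T$ if and only if its spatial average $W\lambda_0(\nu,\psi^{-1/2})$ is positive definite on $T$. In particular, $W=1/\lambda_0(\nu,\psi^{-1/2})$ is always admissible.
\item[(2)] Let $d$ be even. If $\psi$ is conditionally negative definite and $\tau\ge d/2$, then
\begin{equation}\label{power}
\psi(s,t)^{-\tau}\,\M\big(\theta;\nu,\psi(s,t)^{-1/2}\big)
\end{equation}
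is a covariance on $\Sp^d\times T$. If $\tau<d/2$, this fails for $T=\R$ and $\psi(u)=\varepsilon(1+u^2)$, for all small $\varepsilon>0$.
\item[(3)] Conversely, suppose that the model (\ref{model}) with $W=1/\lambda_0$ is a covariance whenever $\psi$ is replaced by $\varepsilon\psi$, $\varepsilon>0$. Then $\psi$ is conditionally negative definite. The same holds for (\ref{power}) with $d$ even and $\tau=d/2$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{proofgneiting}. Part (2) is (\ref{euclid}) with the Euclidean exponent and with every smoothness, in contrast with Proposition~\ref{nogo}. For odd $d$, the role of the power is played by $1/\lambda_0$, which is asymptotic to a multiple of $\psi^{-d/2}$ for short ranges. Part (3) is the spherical counterpart of the converse theorem of Zastavnyi and Porcu (2011).

Scale mixtures enlarge the class. Let $d$ be even, and let $[F_{ij}]$ be a finite measure on $(0,\infty)$ whose values are real positive semidefinite matrices. Applying (2) to $\psi/r^2$ shows that
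\begin{equation}\label{mixture}
\psi_{ij}(u)^{-d/2}\int_0^\infty\M\big(\theta;\nu,r\,\psi_{ij}(u)^{-1/2}\big)\,F_{ij}(\dd r)
\end{equation}
is valid. Thus each variable may have its own generator, at the cost of one integral.

\subsection{The Modified Gneiting Class with Different Smoothness Parameters}

In the modified class the inverse range grows with the time lag. Validity is now decided at the opposite end of the spectrum.

\begin{thm}\label{modified}
Let $\nu_s>0$ for $s\in T$, and put $\nu(s,t)=(\nu_s+\nu_t)/2$. Let $a$ be a symmetric kernel with positive values such that
\begin{equation}\label{hyp}
a(s,t)^2-\frac{(\nu_s-\nu_t)^2}{16}
\end{equation}
is conditionally negative definite. Let $W$ be any real symmetric kernel, and put
\[
C(\theta;s,t)=W(s,t)\,\M\big(\theta;\nu(s,t),a(s,t)\big).
\]
Then $C$ is a covariance on $\Sp^{d'}\times T$ for every $d'\ge1$ if and only if $Wh(\nu,a)$ is positive definite on $T$. If $\nu_s$ does not depend on $s$, this condition is also necessary for validity on $\Sp^d\times T$ alone.
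\end{thm}

The proof is in Appendix~\ref{proofmodified}. Related sufficient conditions in Euclidean spaces were given by Stein (2005), Apanasovich et al.\ (2012) and Emery et al.\ (2021).

For example, let $\gamma$ be a pseudo cross-variogram and let $\sigma_i,\nu_i,a_i>0$. Put
\[
\nu_{ij}=\frac{\nu_i+\nu_j}2,\qquad a_{ij}(u)^2=\frac{a_i^2+a_j^2}2+\frac{(\nu_i-\nu_j)^2}{16}+\gamma_{ij}(u).
\]
If $R_{ij}(u)=R_{ji}(-u)$ and $R_{ii}(0)=1$, then
\[
C_{ij}(\theta,u)=\sigma_i\sigma_jR_{ij}(u)\,\frac{\{h(\nu_i,a_i)h(\nu_j,a_j)\}^{1/2}}{h(\nu_{ij},a_{ij}(u))}\,\M\big(\theta;\nu_{ij},a_{ij}(u)\big)
\]
is valid on all spheres across time exactly when $[R_{ij}]$ is a temporal correlation function. Component $i$ has variance $\sigma_i^2$, smoothness $\nu_i$ and inverse range $a_i$, and these may be chosen freely.

\section{Example: Models for Planet Earth}\label{example}

Let $d=2$ and $\beta=(1+\nu)/2$. Equation (\ref{spectrum}) gives
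\[
\lambda_0(\nu,a)=\frac{\nu}{a^2+\beta^2}.
\]
The first Markovian member, $\nu=1$, is
\[
\M(\theta;1,a)=\frac{\pi a}{\sinh\pi a}\,\F\left(\ii a,-\ii a;1;\cos^2\frac\theta2\right)=\sum_{n=0}^\infty\frac{(2n+1)\,a^2\,G_n(\cos\theta)}{(n^2+a^2)\{(n+1)^2+a^2\}} .
\]
Its precision operator is proportional to $(a^2-\Delta)^2+a^2$.

For $m$ variables with ranges $c_1,\dots,c_m$, take $\psi_{ij}(u)=(c_i^2+c_j^2)/2+\gamma_{ij}(u)$. With $R$ normalized as above, Theorem~\ref{gneiting} says that
\[
C_{ij}(\theta,u)=\sigma_i\sigma_jR_{ij}(u)\,\frac{\psi_{ij}(u)^{-1}+\beta^2}{\{(c_i^{-2}+\beta^2)(c_j^{-2}+\beta^2)\}^{1/2}}\,\M\big(\theta;\nu,\psi_{ij}(u)^{-1/2}\big)
\]
is valid on $\Sp^2\times\R$ if and only if $[R_{ij}]$ is a temporal correlation function. This function has a direct meaning: it is the correlation of the $m$ time series of global means. The choice $\gamma_{ij}(u)=|u+t_i-t_j|^\eta+\|\bm\xi_i-\bm\xi_j\|^2$, with $0<\eta\le2$, brings in time delays $t_i$ and the latent positions $\bm\xi_i$ of Apanasovich and Genton (2010).

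For two variables at one time instant, suppose that $2c_{12}^2\ge c_{11}^2+c_{22}^2$. Then $[\rho_{ij}\M(\theta;\nu,1/c_{ij})]$, with $\rho_{ii}=1$, is valid on $\Sp^2$ if and only if
\[
|\rho_{12}|\le\frac{c_{12}^{-2}+\beta^2}{\{(c_{11}^{-2}+\beta^2)(c_{22}^{-2}+\beta^2)\}^{1/2}} .
\]
This covers the rule $c_{12}=\max\{c_{11},c_{22}\}$ used by Alegr\'ia et al.\ (2017) for temperatures and precipitations. Their fitted ranges correspond to inverse ranges $6.60$ and $8.52$ on the unit sphere. With these values and $\nu=1/2$, the bound is about $0.78$, well above the observed correlation of $0.28$.

Finally, the label may be the location itself. Let $c$ be any positive function on $\Sp^2$. Taking $T=\Sp^2$ in (\ref{power}) and restricting to the diagonal of $\Sp^2\times T$ shows that
\[
\frac{c(\bm x)c(\bm y)}{\psi(\bm x,\bm y)}\,\M\big(\theta(\bm x,\bm y);\nu,\psi(\bm x,\bm y)^{-1/2}\big),\qquad\psi(\bm x,\bm y)=\frac{c(\bm x)^2+c(\bm y)^2}2,
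\]
is a correlation function. It is a geodesic version of the locally isotropic model of Paciorek and Schervish (2006). In the same way, Theorem~\ref{modified} gives models whose smoothness varies over the globe.

\section{Discussion}\label{discussion}

Gneiting's theorem does not survive the insertion of a spherical distance into the Euclidean Mat\'ern function. It holds, with exact validity conditions, for the family (\ref{def}). The reason is that the ratio of two consecutive eigenvalues is a completely monotone rational function of the squared range.

The results have three limits. First, Theorem~\ref{gneiting} assumes a common smoothness. For growing ranges with different generators we have only the mixtures (\ref{mixture}), and no exact criterion. Second, on $\Sp^2$ the spatial average of $\M$ tends to $4\nu/(1+\nu)^2$ as $a\to0$. Hence the family does not contain nearly constant fields unless $\nu$ is close to $1$. Third, we have not compared the models on data.

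\appendix
\section*{Appendices}

\section{Background on Positive Definite and Special Functions}\label{background}

Sums, pointwise products, nonnegative mixtures and pointwise limits of positive definite kernels are positive definite. So are kernels of the form $f(s)f(t)$. If $\psi$ is conditionally negative definite, then $e^{-r\psi}$ is positive definite for all $r>0$ (Berg et al., 1984, Theorem 3.2.2). If also $\psi>0$, it follows that
\begin{equation}\label{negpower}
\psi^{-\tau}=\frac1{\Gamma(\tau)}\int_0^\infty r^{\tau-1}e^{-r\psi}\,\dd r\quad\text{is positive definite for every }\tau>0 .
\end{equation}

We use the matrix version of Schoenberg's theorem (Schoenberg, 1942; Hannan, 1970; Yaglom, 1987), as recalled in Theorem A.1 of Alegr\'ia et al.\ (2017).

\begin{thm}\label{schoenberg}
Let $\mathbf C$ be a continuous mapping from $[0,\pi]$ to the real symmetric matrices.
\begin{itemize}
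\item[(1)] It is a covariance on $\Sp^d$ if and only if $\mathbf C(\theta)=\sum_n\mathbf B_nG_n(\cos\theta)$ for summable positive semidefinite matrices $\mathbf B_n$. Here $\mathbf B_n=N_n\widehat{\mathbf C}(n)$, where $N_n\asymp(1+n)^{d-1}$ is the dimension of the space of spherical harmonics of degree $n$.
\item[(2)] It is a covariance on every sphere if and only if $\mathbf C(\theta)=\sum_n\mathbf B_n\cos^n\theta$ for summable positive semidefinite matrices $\mathbf B_n$.
\end{itemize}
\end{thm}

We apply this theorem to finite subsets of $T$.

The special-function identities we use are in Olver et al.\ (2010), cited below by equation number as NIST. Gauss's sum (NIST 15.4.20) is
\begin{equation}\label{gauss}
\F(p,q;r;1)=\frac{\Gamma(r)\Gamma(r-p-q)}{\Gamma(r-p)\Gamma(r-q)},\qquad\mathrm{Re}(r-p-q)>0 .
\end{equation}
For fixed real $p,q$, uniformly as $|z|\to\infty$ with $\mathrm{Re}\,z\ge0$ (NIST 5.11.13),
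\begin{equation}\label{ratio}
\frac{\Gamma(z+p)}{\Gamma(z+q)}=z^{p-q}\left\{1+\frac{(p-q)(p+q-1)}{2z}+O(|z|^{-2})\right\}.
\end{equation}

\section{Proof of Theorem \ref{family}}\label{prooffamily}

Write $b=d/2$, $v=\cos^2(\theta/2)$ and $h=h(\nu,a)$. The definition of $A$ gives
\begin{equation}\label{rel}
b-A-\bar A=\nu,\qquad b-A=\bar A+\nu,\qquad d-A-\bar A=k,\qquad d-A=\bar A+k .
\end{equation}

\textbf{Part (1).} Expanding (\ref{def}),
\begin{equation}\label{series}
\M(\theta;\nu,a)=\sum_{\ell=0}^\infty p_\ell\,v^\ell,\qquad p_\ell=h\,\frac{|\Gamma(\ell+A)|^2}{\ell!\,\Gamma(\ell+b)}>0 .
\end{equation}
By (\ref{gauss}) and (\ref{rel}), $\sum_\ell p_\ell=1$. The function $v=(1+\cos\theta)/2$ is decreasing and is a covariance on every sphere. The assertion follows.

\textbf{Part (2).} Under $\sigma$, the variable $v$ has the Beta$(b,b)$ law. Rodrigues' formula reads
\[
G_n(2v-1)=\frac{(-1)^n\Gamma(b)}{\Gamma(n+b)}\,\{v(1-v)\}^{1-b}\,\frac{\dd^n}{\dd v^n}\{v(1-v)\}^{n+b-1}.
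\]
For a polynomial $f$ in $v$, integrating by parts $n$ times gives
\begin{equation}\label{rodrigues}
\widehat f(n)=\frac{\Gamma(d)}{\Gamma(b)\Gamma(n+b)}\int_0^1f^{(n)}(v)\,\{v(1-v)\}^{n+b-1}\,\dd v .
\end{equation}
The boundary terms vanish because $b>0$. Hence the spectrum of $v^\ell$ is zero for $n>\ell$, and equals
\[
\frac{\Gamma(d)}{\Gamma(b)}\,\frac{\ell!\,\Gamma(\ell+b)}{(\ell-n)!\,\Gamma(\ell+n+d)}\qquad\text{for }n\le\ell .
\]
The factor $\ell!\,\Gamma(\ell+b)$ cancels the denominator of $p_\ell$, which is the reason for the lower parameter $d/2$ in (\ref{def}). The series (\ref{series}) converges uniformly, so
\[
\lambda_n=\frac{\Gamma(d)\,h}{\Gamma(b)}\sum_{\ell\ge n}\frac{|\Gamma(\ell+A)|^2}{(\ell-n)!\,\Gamma(\ell+n+d)}
=\frac{\Gamma(d)\,h}{\Gamma(b)}\,\frac{|\Gamma(n+A)|^2}{\Gamma(2n+d)}\,\F(n+A,n+\bar A;2n+d;1).
\]
By (\ref{gauss}) and (\ref{rel}), the last factor is $\Gamma(2n+d)\Gamma(k)/|\Gamma(n+A+k)|^2$. This proves (\ref{spectrum}). By (\ref{ratio}),
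\begin{equation}\label{tail}
\lim_{n\to\infty}n^{2k}\lambda_n=\frac{\Gamma(d)\Gamma(k)}{\Gamma(b)}\,h .
\end{equation}
In particular $\sum_nN_n\lambda_n<\infty$, since $d-1-2k=-1-2\nu$.

\textbf{Part (3).} Consider the probability density $f_a(x)=a^2p_{\lfloor a^2x\rfloor}$ on $(0,\infty)$. Fix $x$, put $\ell=\lfloor a^2x\rfloor$, and let $a\to\infty$. By NIST 5.8.3,
\[
\frac{|\Gamma(\ell+A)|^2}{\Gamma(\ell+\alpha)^2}=\prod_{j\ge\ell}\left\{1+\frac{a^2}{(j+\alpha)^2}\right\}^{-1}\longrightarrow e^{-1/x},
\]
because the terms $a^2/(j+\alpha)^2$ tend to zero uniformly and their sum tends to $1/x$. By (\ref{ratio}),
\[
\frac{\Gamma(\ell+\alpha)^2}{\ell!\,\Gamma(\ell+b)}\sim\ell^{-\nu-1},\qquad h\sim\frac{a^{2\nu}}{\Gamma(\nu)} .
\]
Thus $f_a(x)\to x^{-\nu-1}e^{-1/x}/\Gamma(\nu)$. The limit is a probability density, so the convergence holds in $L_1$ by Scheff\'e's lemma. For fixed $r\ge0$ we obtain
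\[
\M(r/a;\nu,a)=\int_0^\infty f_a(x)\Big(\cos\frac r{2a}\Big)^{2\lfloor a^2x\rfloor}\dd x\longrightarrow\frac1{\Gamma(\nu)}\int_0^\infty x^{-\nu-1}e^{-1/x-r^2x/4}\,\dd x=M_\nu(r),
\]
using NIST 10.32.10. The functions $r\mapsto\M(\min\{r/a,\pi\};\nu,a)$ are nonnegative and nonincreasing, and their limit is continuous and vanishes at infinity. Therefore the convergence is uniform.

For the second limit, let $p_\ell^0$ be the coefficients (\ref{series}) for $d=1$ and $\nu=1/2$. By NIST 15.4.12,
\[
\M^0(\theta):=\sum_\ell p_\ell^0v^\ell=\frac{\cosh\{a(\pi-\theta)\}}{\cosh(a\pi)},\qquad\text{so that}\qquad-\frac1a\log\M^0(\theta)\to\theta .
\]
By (\ref{ratio}), uniformly in $\ell\ge0$ and $a\ge1$,
\[
p_\ell/p_\ell^0\asymp a^{2\nu-1}\,|\ell+\ii a|^{2\alpha}\,(\ell+1)^{(1-d)/2}.
\]
This lies between constant multiples of $\{a(\ell+1)\}^{-N}$ and $\{a(\ell+1)\}^N$, for some fixed $N$. Let $0<\theta'<\theta<\theta''<\pi$. Powers of $\ell+1$ are absorbed by replacing $v$ with its value at $\theta'$ or $\theta''$. Hence, with $L'$ independent of $a\ge1$,
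\[
(L'a^{N})^{-1}\M^0(\theta'')\le\M(\theta;\nu,a)\le L'a^N\M^0(\theta').
\]
Take logarithms and divide by $a$. Let $a\to\infty$, and then let $\theta',\theta''\to\theta$.

\textbf{Part (4).} Put $z=n+\frac{d-1}2+\ii a$. Then $n+A=z+\frac{1-k}2$ and $n+A+k=z+\frac{1+k}2$. The two shifts add up to $1$, so the term of order $1/z$ in (\ref{ratio}) vanishes. Thus
\[
\left|\frac{\Gamma(n+A)}{\Gamma(n+A+k)}\right|^2=|z|^{-2k}\{1+O(|z|^{-2})\}.
\]
By continuity, the estimate is uniform on the whole region $\mathrm{Re}\,z\ge0$, $\mathrm{Im}\,z\ge1$. It remains to note that $|z|^2\ge n^2+a^2$.

\textbf{Part (5).} The eigenvalues of $-\Delta$ are $n(n+d-1)$. If $1/\lambda_n$ is a polynomial in these, then (\ref{tail}) shows that $k$ is its degree. Conversely, let $k$ be an integer. Put $w=n+\frac{d-1}2$ and $e_\ell=\ell-\frac{k-1}2$. Then $1/\lambda_n$ is a positive multiple of
\[
\prod_{\ell=0}^{k-1}(w+e_\ell+\ii a)(w+e_\ell-\ii a)=\prod_{\ell=0}^{k-1}\{w^2-(e_\ell+\ii a)^2\},
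\]
where we used $e_{k-1-\ell}=-e_\ell$ to reorder the second factors. Finally, $w^2=n(n+d-1)+(d-1)^2/4$.

\textbf{Part (6).} The squared chordal distance is $4(1-v)$. The function $f=(1-v)^{-A}$ is square integrable with respect to $\sigma$, since $b-2\alpha=\nu>0$. Formula (\ref{rodrigues}) still applies, because the boundary terms at $v=1$ are $O\{(1-v)^{b-\alpha}\}$ and $b>\alpha$. It gives
\[
\widehat f(n)=\frac{\Gamma(d)\,\Gamma(b-A)}{\Gamma(b)\,\Gamma(A)}\,\frac{\Gamma(n+A)}{\Gamma(n+d-A)} .
\]
By the Funk--Hecke formula, the spherical convolution of $f$ and $\bar f$ has spectrum $|\widehat f(n)|^2$. By (\ref{rel}), this is a positive multiple of $\lambda_n$. Both kernels are continuous, so they are proportional. \qed

\section{Proof of Theorem \ref{gneiting}}\label{proofgneiting}

\textbf{Part (1).} Write $\lambda_n$ for the kernel $\lambda_n(\nu,\psi^{-1/2})$ on $T$. By Theorem~\ref{schoenberg}(1) and the summability noted after (\ref{tail}), $C$ is a covariance if and only if $W\lambda_n$ is positive definite for every $n$. The case $n=0$ gives necessity.

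For sufficiency, (\ref{spectrum}) with $a^2=1/\psi$ yields
\begin{equation}\label{step}
\frac{\lambda_{n+1}}{\lambda_n}=\frac{1+(n+\alpha)^2\psi}{1+(n+\alpha+k)^2\psi}=r_n+\frac{1-r_n}{1+(n+\alpha+k)^2\psi},\qquad r_n=\frac{(n+\alpha)^2}{(n+\alpha+k)^2}.
\end{equation}
Since $2\alpha+k=d$,
\[
(n+\alpha+k)^2-(n+\alpha)^2=k(2n+d)>0 .
\]
Thus $0\le r_n<1$, whatever the sign of $\alpha$. The kernel $1+(n+\alpha+k)^2\psi$ is positive and conditionally negative definite. By (\ref{negpower}), the kernel (\ref{step}) is positive definite. If $W\lambda_0$ is positive definite, then so is every $W\lambda_n$, by induction.

\textbf{Part (2).} Let $d$ be even. Since $A+k=A+\nu+d/2$ and $\mathrm{Re}(A+\nu)=k/2$, formula (\ref{spectrum}) gives
\begin{equation}\label{mean}
\psi^{-d/2}\lambda_0=\frac{\Gamma(d)\Gamma(k)}{\Gamma(d/2)\Gamma(\nu)}\prod_{\ell=0}^{d/2-1}\frac1{1+(\ell+k/2)^2\psi}.
\end{equation}
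By (\ref{negpower}), this kernel is positive definite, and so is its product with $\psi^{d/2-\tau}$ when $\tau\ge d/2$. Part (1) now applies.

If $\tau<d/2$, then (\ref{mean}) shows that $\psi^{-\tau}\lambda_0$ is a strictly increasing function of $\psi$ near zero. For $\psi(u)=\varepsilon(1+u^2)$ and small $\varepsilon$, its value at $u=1$ exceeds its value at $u=0$. Hence it is not positive definite.

\textbf{Part (3).} By Theorem~\ref{schoenberg}(1), the kernel $\lambda_1/\lambda_0$, computed with $\varepsilon\psi$, is positive definite. By (\ref{step}), it equals $1-\varepsilon kd\,\psi+O(\varepsilon^2)$ on any finite subset of $T$. Evaluate its quadratic form at weights with $\sum_pw_p=0$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\sum_{p,q}w_pw_q\psi(s_p,s_q)\le0$. For (\ref{power}), apply the same argument to the product in (\ref{mean}). \qed

\section{Proof of Theorem \ref{modified}}\label{proofmodified}

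We may assume that $T$ is finite. Now $\nu$, $\alpha$, $A$ and $h$ are kernels on $T$. For $x>0$, the kernels $x^{\pm\nu}$ and $x^{2\alpha}$ have the form $f(s)f(t)$, so they are positive definite.

\textbf{Sufficiency.} Fix an integer $j\ge0$ and put $y_s=j+d/4-\nu_s/2$. Then
\[
|j+A(s,t)|^2=\Big(\frac{y_s+y_t}2\Big)^2+a(s,t)^2=\frac{y_s^2+y_t^2}2+\left\{a(s,t)^2-\frac{(\nu_s-\nu_t)^2}{16}\right\}.
\]
This kernel is positive, and it is conditionally negative definite by (\ref{hyp}). Hence $|j+A|^{-2}$ is positive definite. By the recurrence of the Gamma function and (\ref{ratio}),
\[
|\Gamma(\ell+A)|^2=\lim_{N\to\infty}\Gamma(N)^2\,N^{2\alpha}\prod_{j=\ell}^{N-1}|j+A|^{-2}.
\]
Thus $|\Gamma(\ell+A)|^2$ is positive definite for every $\ell\ge0$. By (\ref{series}),
\[
C=Wh\sum_{\ell=0}^\infty\frac{|\Gamma(\ell+A)|^2}{\ell!\,\Gamma(\ell+d/2)}\left(\frac{1+\cos\theta}2\right)^\ell .
\]
If $Wh$ is positive definite, every term is a covariance on $\Sp^{d'}\times T$ for all $d'$, and so is the sum.

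\textbf{Necessity.} Suppose that $C$ is valid on all spheres. By Theorem~\ref{schoenberg}(2), all its derivatives with respect to $v=(1+\cos\theta)/2$ are positive definite on $T$ for $1/2\le v<1$. Let $N>\max_s\nu_s$ be an integer. Differentiating (\ref{series}) gives
\[
\frac{\partial^NC}{\partial v^N}=Wh\,\frac{|\Gamma(N+A)|^2}{\Gamma(N+d/2)}\;\F\left(N+A,N+\bar A;N+\frac d2;v\right).
\]
By NIST 15.4.23,
\[
\lim_{v\uparrow1}\,(1-v)^{N-\nu}\,\frac{\partial^NC}{\partial v^N}=Wh\,\Gamma(N-\nu).
\]
Hence $Wh\,\Gamma(N-\nu)N^\nu/\Gamma(N)$ is positive definite. By (\ref{ratio}), it tends to $Wh$ as $N\to\infty$.

Finally, let $\nu$ be constant and let $C$ be valid on $\Sp^d\times T$. Then $n^{2k}W\lambda_n$ is positive definite for every $n$. By (\ref{tail}), it tends to a positive multiple of $Wh$. \qed

\section{Proof of Proposition \ref{nogo}}\label{proofnogo}

Define
\[
H(s)=\frac1s\int_0^\pi g\left(\frac{\delta(\theta)^2}s\right)\sin\theta\,\dd\theta .
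\]
By Bernstein's theorem, $g$ is the Laplace transform of a finite measure. Thus $H$ is holomorphic for $\mathrm{Re}\,s>0$, and $H(1-x)=\sum_jq_jx^j$ for $|x|<1$. Also, $g$ is positive and strictly decreasing.

Suppose that the model is a covariance. Taking the spatial average shows that $\phi(u)=H(1+u^2)$ is a smooth positive definite function on $\R$. By Bochner's theorem, $(2j)!\,q_j=(-1)^j\phi^{(2j)}(0)\ge0$. It follows that
\begin{equation}\label{cm}
(-1)^jH^{(j)}(s)\ge0,\qquad0<s\le1,\quad j\ge0 .
\end{equation}

The substitution $r=\delta(\theta)/\sqrt s$ gives, in the geodesic and chordal cases respectively,
\[
H(s)=\int_0^{\pi/\sqrt s}g(r^2)\,\frac{\sin(r\sqrt s)}{\sqrt s}\,\dd r,\qquad H(s)=\int_0^{2/\sqrt s}g(r^2)\,r\,\dd r .
\]
Let $H_0(s)$ be the same integral taken over $(0,\infty)$. Since $g(r^2)=O(e^{-\varepsilon r})$, the function $H_0$ is holomorphic for $|s|<\varepsilon^2$. Moreover, $H(s)-H_0(s)=O(s^N)$ as $s\downarrow0$, for every $N$.

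By (\ref{cm}), each $H^{(j)}$ is monotone, so it has a limit at zero, possibly infinite. The $j$th forward difference quotient of $H$ at $s$, with step $s$, equals $H^{(j)}(\xi)$ for some $\xi\in[s,(j+1)s]$. It differs from the corresponding quotient of $H_0$ by $o(1)$. Therefore $H^{(j)}(0+)=H_0^{(j)}(0)$, and (\ref{cm}) gives $|H^{(j)}|\le|H_0^{(j)}(0)|$ on $(0,1]$. By Taylor's formula,
\[
\Big|H(s)-\sum_{j<N}\frac{H_0^{(j)}(0)}{j!}s^j\Big|\le\frac{|H_0^{(N)}(0)|}{N!}\,s^N .
\]
Letting $N\to\infty$, we conclude that $H(s)=H_0(s)$ for $0<s<\min\{1,\varepsilon^2\}$.

In the chordal case, however, $H_0(s)-H(s)=\int_{2/\sqrt s}^\infty g(r^2)\,r\,\dd r>0$. In the geodesic case,
\[
H_0(s)-H(s)=\frac1s\int_\pi^\infty g(\theta^2/s)\sin\theta\,\dd\theta<0,
\]
because $g$ is strictly decreasing, so each negative half-period of the sine outweighs the next positive one. Both cases give a contradiction. \qed

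\section*{References}
\footnotesize

Alegr\'ia, A., Cuevas-Pacheco, F., Diggle, P., and Porcu, E. (2021). The $\mathcal F$-family of covariance functions: A Mat\'ern analogue for modeling random fields on spheres. arXiv:2101.05394.

Alegr\'ia, A., Porcu, E., Furrer, R., and Mateu, J. (2017). Covariance functions for multivariate Gaussian fields evolving temporally over planet Earth. arXiv:1701.06010.

Allard, D., Clarotto, L., and Emery, X. (2022). Fully nonseparable Gneiting covariance functions for multivariate space-time data. \emph{Spatial Statistics}, 52:100706.

Apanasovich, T. V. and Genton, M. G. (2010). Cross-covariance functions for multivariate random fields based on latent dimensions. \emph{Biometrika}, 97:15--30.

Apanasovich, T. V., Genton, M. G., and Sun, Y. (2012). A valid Mat\'ern class of cross-covariance functions for multivariate random fields with any number of components. \emph{Journal of the American Statistical Association}, 107:180--193.

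Beckner, W. (1993). Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality. \emph{Annals of Mathematics}, 138:213--242.

Berg, C., Christensen, J. P. R., and Ressel, P. (1984). \emph{Harmonic Analysis on Semigroups}. Springer.

Bourotte, M., Allard, D., and Porcu, E. (2016). A flexible class of non-separable cross-covariance functions for multivariate space-time data. \emph{Spatial Statistics}, 18:125--146.

D\"orr, C. and Schlather, M. (2022). Covariance models for multivariate random fields resulting from pseudo cross-variograms. arXiv:2207.02839.

Emery, X., Porcu, E., and White, P. (2021). Flexible validity conditions for the multivariate Mat\'ern covariance in any spatial dimension and for any number of components. arXiv:2101.04235.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. \emph{Journal of the American Statistical Association}, 97:590--600.

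Gneiting, T. (2013). Strictly and non-strictly positive definite functions on spheres. \emph{Bernoulli}, 19:1327--1349, with supplement.

Guinness, J. and Fuentes, M. (2016). Isotropic covariance functions on spheres: Some properties and modeling considerations. \emph{Journal of Multivariate Analysis}, 143:143--152.

Hannan, E. J. (1970). \emph{Multiple Time Series}. Wiley.

Lindgren, F., Rue, H., and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. \emph{Journal of the Royal Statistical Society, Series B}, 73:423--498.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., editors (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. \emph{Environmetrics}, 17:483--506.

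Porcu, E., Alegr\'ia, A., and Furrer, R. (2018). Modeling temporally evolving and spatially globally dependent data. \emph{International Statistical Review}, 86:344--377.

Porcu, E., Bevilacqua, M., and Genton, M. G. (2016). Spatio-temporal covariance and cross-covariance functions of the great circle distance on a sphere. \emph{Journal of the American Statistical Association}, 111:888--898.

Rodr\'iguez-Avi, J., Conde-S\'anchez, A., S\'aez-Castillo, A. J., and Olmo-Jim\'enez, M. J. (2004). A triparametric discrete distribution with complex parameters. \emph{Statistical Papers}, 45:81--95.

Rozanov, Yu. A. (1982). \emph{Markov Random Fields}. Springer.

Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Mathematical Journal}, 9:96--108.

Stein, M. L. (2005). Nonstationary spatial covariance functions. Technical report, University of Chicago.

White, P. and Porcu, E. (2019). Towards a complete picture of stationary covariance functions on spheres cross time. \emph{Electronic Journal of Statistics}, 13:2566--2594.

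Yaglom, A. M. (1987). \emph{Correlation Theory of Stationary and Related Random Functions}, Volume I. Springer.

Zastavnyi, V. P. and Porcu, E. (2011). Characterization theorems for the Gneiting class of space-time covariances. \emph{Bernoulli}, 17:456--465.

\end{document}
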